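# Sharp Retrospective Causal Attribution under Case–Control Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sui, Zhang, Xu and Zeng (2026) showed that case–control data identify the probability of necessity (PN) when the outcome prevalence is known, there is no hidden confounding, and exposure is never protective. Without the last assumption they obtained a lower bound, and they left open the derivation of sharp bounds and inference for their nonsmooth endpoints. We solve both problems. We give the identified set in closed form, with or without monotonicity, when the prevalence and the hidden bias are only bounded. We construct confidence intervals that cover this set without a margin condition, give conditions for efficiency, and determine the minimax rate for the endpoints given black-box nuisance estimates. We then ask whether conditions on the nuisance estimates can be dropped altogether. For the sharp rare-outcome lower bound with continuous covariates, this is impossible with unmatched controls and, in general, with one matched control per case. With two matched controls it is possible, and our confidence limit is asymptotically optimal when at most half of the controls in each stratum are exposed.

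## 1 Introduction

The probability of necessity is the proportion of exposed cases who would have escaped the outcome had they been unexposed. Evidence about it often comes from case–control studies. Such studies reveal neither the prevalence of the outcome nor the joint distribution of the two potential outcomes, and PN depends on both.

For population data, Tian and Pearl (2000) and Kuroki and Cai (2011) bound PN by Fréchet inequalities. Zhang et al. (2026) estimate the sharp covariate-assisted bounds efficiently in randomized experiments under a margin condition. Luedtke and van der Laan (2016), Ji et al. (2023), Whitehouse et al. (2025) and Semenova et al. (2026) study related nonsmooth functionals. Under outcome-dependent sampling, Jun and Lee (2024) bound relative and attributable risks, and Rosenbaum (2002) gives randomization inference for the number of attributable cases in matched studies. The closest work is Sui et al. (2026). Their Theorem 1 states that PN equals a functional $\theta_E$ under monotonicity and is at least $\max(0,\theta_E)$ otherwise. They also introduce a prevalence-free approximation $\theta_A$, and estimate both functionals efficiently under product-rate conditions.

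Three questions remain. Which values of PN are compatible with case–control data? How accurately can the extreme values be estimated? Can a confidence limit be sharp when the nuisance estimates are good and remain valid when they are arbitrarily bad?

Theorem 1 answers the first question. It contains the identification of PN by Sui et al. as a special case, and it can raise their lower bound from 0 to 1. Theorems 2 and 3 answer the second. They give coverage without a margin condition, efficiency, and matching upper and lower bounds on the estimation error. Theorems 4 and 5 answer the third, by showing that two matched controls per case suffice and fewer do not. To our knowledge, the margin-dependent lower bound in Theorem 3, the two-control construction and its optimality, and the one-control impossibility result are new. Borrowed ideas are credited where they are used.

Section 2 treats identification, Section 3 estimation, and Section 4 matched designs. Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

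## 2 Sharp causal attribution under retrospective sampling

### 2.1 Notation and setup

Let $X$ and $Y$ be the binary exposure and outcome, $Y_0,Y_1$ the potential outcomes, $Z$ a covariate vector, and $S$ the selection indicator. Write $\mathbb P$ for the population law and $\mathbb Q=\mathbb P(\cdot\mid S=1)$. The target is
$$\mathrm{PN}=\mathbb P(Y_0=0\mid X=1,Y=1).$$
Let $p=\mathbb P(Y=1)$, and let $t=p/(1-p)$ be its odds. Let $f_{yx}(z)$ be the density of $(X,Z)$ at $(x,z)$ under $\mathbb Q(\cdot\mid Y=y)$. Integrals are taken against the dominating measure, over the set where some $f_{yx}$ is positive. We assume $\eta=\int f_{11}>0$, and write $a_+=\max(a,0)$ and $a_-=(-a)_+$.

**Assumption 1 (Consistency).** $Y=Y_X$.

**Assumption 2 (Bounded hidden bias).** Let $v_x(z)=\mathbb P(Y_0=1\mid X=x,Z=z)$ and fix $\Gamma\ge1$. For almost every $z$ at which exposure is possible, $v_1=\gamma v_0/(1-v_0+\gamma v_0)$ for some $\gamma=\gamma(z)\in[1/\Gamma,\Gamma]$.

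**Assumption 3 (Positivity).** $\mathbb P(X=0\mid Z)>0$ almost surely.

**Assumption 4 (Monotonicity).** $Y_1\ge Y_0$.

**Assumption 5 (Case–control sampling).** $S\perp(X,Z)\mid Y$, and both outcome groups are sampled with positive probability.

Assumption 2 is an odds-ratio sensitivity model in the manner of Rosenbaum (1987). Conditional exchangeability, $(Y_0,Y_1)\perp X\mid Z$, implies it with $\Gamma=1$.

### 2.2 The identified set for PN

The identified set consists of the values of PN over all populations that satisfy the assumptions and generate the observed densities. Define
$$u_{t,\gamma}=\frac{f_{00}}{f_{00}+\gamma tf_{10}},\qquad \tau_{t,\gamma}=\frac{f_{11}f_{00}-\gamma f_{10}f_{01}}{f_{00}+\gamma tf_{10}},$$
$$L(t,\gamma)=\frac1\eta\int(\tau_{t,\gamma})_+,\qquad U(t,\gamma)=\frac1\eta\int\min\{f_{11},\,(f_{11}+f_{01}/t)\,u_{t,\gamma}\}.$$

**Theorem 1 (Sharp identification of PN).** *Suppose Assumptions 1, 2, 3 and 5 hold, and $p$ is known to lie in $[\underline p,\overline p]\subset(0,1)$. Let $\underline t,\overline t$ be the corresponding odds.*

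*(a) Monotonicity is compatible with the data if and only if $\Gamma f_{11}f_{00}\ge f_{10}f_{01}$ almost everywhere. Under monotonicity, the identified set is*
$$[\,L(\overline t,\Gamma),\ L(\underline t,1/\Gamma)\,].$$

*(b) Without monotonicity, the identified set is*
$$[\,L(\overline t,\Gamma),\ U(\underline t,1/\Gamma)\,].$$

*For $\Gamma=1$, imposing full conditional exchangeability leaves both sets unchanged.*

The proof builds on the classical stratified Fréchet bounds, to which (b) reduces by Bayes' rule when $p$ is known and $\Gamma=1$.

**Corollary 1.1 (Gain over the earlier bound).** *Let $p$ be known and $\Gamma=1$. The functional $\theta_E=\{p-\mathbb P(Y_0=1)\}/(p\eta)$ equals $\eta^{-1}\int\tau_{t,1}$, and the set in (a) is $\{\theta_E\}$. In general,*
$$L(t,1)-\max(0,\theta_E)=\frac1\eta\min\Big\{\int(\tau_{t,1})_+,\ \int(\tau_{t,1})_-\Big\}.$$

Thus the improvement is strict exactly when the conditional odds ratio lies on each side of one with positive probability.

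*Remark 1.* Let $Z\in\{1,2\}$, with $f_{11}(1)=1/4$, $f_{10}(2)=3/4$, and controls uniform on the four values of $(X,Z)$. Then $\theta_E=1-3/(1+3t)$, so the earlier bound is 0 for all $p\le0.4$. However, $L(t,1)=1$, so the data identify $\mathrm{PN}=1$.

### 2.3 Rare outcomes and unknown prevalence

When $f_{00}>0$, the definition of $L$ extends to $t=0$. Put $\Lambda=L(0,1)$. The approximation of Sui et al. is $\theta_A=\eta^{-1}\int\tau_{0,1}$, an odds-ratio version of the formula of Miettinen (1974).

**Corollary 1.2 (The rare-outcome functional as an endpoint).** *Let $\Gamma=1$ and $f_{00}>0$, and suppose only that $0<p\le\overline p$. The identified set has infimum $L(\overline t,1)$. Its supremum is $\Lambda=\theta_A$ under monotonicity, and is 1 otherwise. Moreover,*
$$\Lambda-L(t,1)=\frac1\eta\int(\tau_{0,1})_+\frac{tf_{10}}{f_{00}+tf_{10}}.\tag{2.1}$$
*For fixed observed densities, this is $O(p)$ as $p\downarrow0$ if and only if $\int(\tau_{0,1})_+f_{10}/f_{00}<\infty$.*

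## 3 Efficient estimation of the endpoints

### 3.1 Influence functions

We observe $n_1$ cases and $n_0$ controls independently, with fixed fractions $h_y=n_y/n=\mathbb Q(Y=y)$. Write $\mathbb Q_n$ for the sample average, $\mathbb E$ and $\|\cdot\|$ for expectation and $L_2$ norm under $\mathbb Q$, and $f$ for the $\mathbb Q$-density of $Z$.

Let $I_{yx}=\mathbb I(Y=y,X=x)/h_y$. For a linear combination $V$ of the $I_{yx}$, let $f_V$ be the same combination of the $f_{yx}$. Then $\mathbb E\{V\varphi(Z)\}=\int f_V\varphi$. To treat both endpoints at once, set
$$A=I_{11},\qquad T=I_{01}+tI_{11},\qquad C=I_{00}+\gamma tI_{10},$$
and take either
$$B=\gamma I_{10},\quad \Psi=L(t,\gamma)\quad(t\ge0),\qquad\text{or}\qquad B=I_{00}/t,\quad \Psi=1-U(t,\gamma)\quad(t>0).$$
In both cases, substitution gives
$$\eta\Psi=\int g_+=\mathbb E\Delta_+,\qquad g=f_A-\frac{f_Tf_B}{f_C},\qquad \Delta=\frac gf.$$

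The nuisance functions are $k=f_B/f_C$ and $\omega=f_T/f_C$. For a rule $\delta(Z)\in\{0,1\}$, define the score and the regret
$$H(k,\omega,\delta)=\delta\{A-kT-\omega(B-kC)\},\qquad \operatorname{Reg}(\delta)=\mathbb E(\Delta_+-\delta\Delta)\ge0.$$
For a rule with zero regret, the influence function will be
$$D=\eta^{-1}\{H-\Psi A-\mathbb E(H-\Psi A\mid Y)\}.$$
For $L$, the rule $\mathbb I(f_{11}f_{00}>\gamma f_{10}f_{01})$ has zero regret at every prevalence.

### 3.2 Estimation procedure

**Step 1: Fit the nuisance functions.** Obtain $\hat k,\hat\omega,\hat\delta$ from an independent training sample, which may have size $o(n)$. Put $\hat H=H(\hat k,\hat\omega,\hat\delta)$. Expectations and norms of fitted functions hold the training sample fixed.

**Step 2: Compute the estimate.** Set $\hat\eta=\mathbb Q_nA$ and $\hat\Psi=\mathbb Q_n\hat H/\hat\eta$.

**Step 3: Compute the confidence limit.** Let $\hat V_y$ be the sample variance of $\hat H-\hat\Psi A$ in outcome group $y$. For $\alpha<1/2$, set
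$$\hat\sigma^2=\frac{h_0\hat V_0+h_1\hat V_1}{\hat\eta^2},\qquad \hat\ell=\hat\Psi-z_{1-\alpha}\frac{\max(\hat\sigma,\sigma_0)}{\sqrt n}.$$
Here $\sigma_0>0$ is an arbitrarily small constant that guards against degenerate rules. If $\hat\eta=0$, set $\hat\Psi=\hat\ell=0$.

### 3.3 Sampling asymptotics

**Condition 1 (Boundedness).** For some $c\in(0,1)$, we have $\eta,h_0,h_1\ge c$, and $k,\omega,\hat k,\hat\omega$ take values in $[0,1/c]$.

**Condition 2 (Product rate).** $\|\hat k-k\|\,\|\hat\omega-\omega\|=o_p(n^{-1/2})$.

**Condition 3 (Margin).** For some $\kappa\ge0$, $\mathbb Q(0<|\Delta|\le u)\le u^\kappa/c$ for all $u>0$.

Condition 3 allows exact ties, and it is vacuous for $\kappa=0$.

**Theorem 2 (Coverage and efficiency).** *Suppose Conditions 1 and 2 hold.*

*(a) For arbitrary rules $\hat\delta$, and along any sequence of laws,*
$$\liminf_n\Pr(\hat\ell\le\Psi)\ge1-\alpha,\qquad \Psi-\hat\ell=\operatorname{Reg}(\hat\delta)/\eta+O_p(n^{-1/2}).$$
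*For $\Psi=L$, the odds $t$ may also vary with $n$ in a bounded subset of $[0,\infty)$.*

*(b) Fix the law and a rule $\delta$ with zero regret. Suppose $(\hat k,\hat\omega,\hat\delta)$ is $L_2$-consistent for $(k,\omega,\delta)$ and $\operatorname{Reg}(\hat\delta)=o_p(n^{-1/2})$. Then*
$$\sqrt n(\hat\Psi-\Psi)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \hat\sigma^2\xrightarrow{p}\sigma^2=\mathbb ED^2.$$
*The same holds with cross-fitting over a fixed number of outcome-stratified folds. If $\mathbb Q(\Delta=0)=0$, then $\sigma^2$ is the semiparametric efficiency bound.*

*(c) Under Condition 3, the rule $\hat\delta=\mathbb I(\hat\Delta>\lambda_n)$ meets the requirements of (b), with $\delta=\mathbb I(\Delta>0)$, if $\|\hat\Delta-\Delta\|=o_p(\lambda_n)$ and $0<\lambda_n=o(n^{-(2+\kappa)/(4+4\kappa)})$.*

*Remark 2.* Compute $\hat\ell_1$ for $L(\overline t,\Gamma)$ and $\hat\ell_2$ for $1-U(\underline t,1/\Gamma)$, each with $\alpha/2$ in place of $\alpha$. By (a), $[\hat\ell_1,1-\hat\ell_2]$ covers the whole identified set with asymptotic probability at least $1-\alpha$. No margin condition is needed. Under monotonicity, $\hat\delta\equiv1$ has zero regret for the upper endpoint $L(\underline t,1/\Gamma)$, so an ordinary upper Wald limit applies. For $\gamma=1$, this rule gives the estimators of Sui et al.

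*Remark 3.* The principle that a suboptimal rule preserves one-sided validity appears in Luedtke and van der Laan (2016), and Ji et al. (2023) develop it through weak duality. The exponent in (c) is the one Whitehouse et al. (2025) show to be sufficient for optimal policy values.

### 3.4 Optimality of the rate conditions

We use the structure-agnostic framework of Balakrishnan et al. (2023). Let $Z$ be real-valued. Given fits $(\hat k,\hat\omega,\hat\Delta)$, let $\mathcal M(e)$ contain the laws that satisfy Conditions 1 and 3 and
$$\|\hat k-k\|\le e_1,\qquad\|\hat\omega-\omega\|\le e_2,\qquad\|\hat\Delta-\Delta\|\le e_3.$$

**Theorem 3 (Minimax rate).** *Fix either endpoint, fix $t,\gamma,\kappa,h_1$, and let $c$ be a sufficiently small constant. Uniformly in $n$, $e_1,e_2\in[0,1]$ and $e_3\in[n^{-1/2},1]$,*
$$\sup_{\text{fits}}\ \inf_{\tilde\Psi}\ \sup_{\mathcal M(e)}\mathbb E|\tilde\Psi-\Psi|\ \asymp\ n^{-1/2}+\min(e_1e_2,e_3)+e_3^{2(1+\kappa)/(2+\kappa)},$$
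*where the infimum is over all estimators. The lower bound uses only laws without ties.*

The product term is familiar from smooth functionals (Jin and Syrgkanis, 2024). The last term is the cost of sharpness. For $\kappa=1$, root-$n$ estimation requires $e_3=O(n^{-3/8})$, so the usual $n^{-1/4}$ rates do not suffice. For $\kappa=0$, the minimax error is of order $e_3$, which explains why Theorem 2(a) is one-sided.

## 4 Inference without rate conditions under matched sampling

### 4.1 Design and estimation

We now replace Assumption 5 by individual matching. Each of $n$ independent sets contains a case drawn from $\mathbb P(\cdot\mid Y=1)$. It also contains $M$ controls drawn independently from $\mathbb P(\cdot\mid Y=0,Z,W)$ at the case's values of $(Z,W)$. The factor $W$, such as a shared household environment, is unrecorded. Exchangeability is required only given $(Z,W)$.

In this section, $\mathbb E$ and $\|\cdot\|$ refer to one matched set. Let $\pi_y=\mathbb P(X=0\mid Y=y,Z,W)$. A *matched law* is any law of $(Z,W)$ together with functions $\pi_1\in[0,1]$ and $\pi_0\in(0,1]$ such that $\eta=\mathbb E(1-\pi_1)>0$. Call it *plain* if $\pi_0$ and $\pi_1$ depend on $Z$ alone. The rare-outcome bound of Section 2.3, with covariate $(Z,W)$, becomes
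$$\Lambda=\eta^{-1}\mathbb E(1-\pi_1/\pi_0)_+.$$
The fraction in (2.1) is the risk among the unexposed. If this risk is at most $\bar v$, Theorem 1 gives $\mathrm{PN}\ge(1-\bar v)\Lambda$. Lower limits for $\Lambda$ therefore yield lower limits for PN.

Take $M=2$. Let $\xi,\zeta_1,\zeta_2$ indicate non-exposure of the case and of the two controls, and put $A=1-\xi$. For functions $b(Z)\in[c,1]$ and $\delta(Z)\in\{0,1\}$, define
$$J(b,\delta)=\delta\left[\frac{\zeta_1+\zeta_2-2\xi}{b}-\frac{2\zeta_1\zeta_2-\xi(\zeta_1+\zeta_2)}{2b^2}-\frac{(1-2b)_+}{4b^3}\,\xi(\zeta_1-b)(\zeta_2-b)\right].$$
The first two terms replace $1/\pi_0$ in $(\pi_0-\pi_1)/\pi_0$ by its tangent at $b$. The result is quadratic in $\pi_0$, so two controls estimate it without bias. The third term keeps the bound valid in strata where exposure is protective.

Given independently fitted $\hat b$ and $\hat\delta$, apply Steps 2 and 3 to $\hat J=J(\hat b,\hat\delta)$, treating the sets as a single group. Denote the results by $\hat\Lambda$ and $\hat\ell$.

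### 4.2 Validity and optimality

**Theorem 4 (Two matched controls suffice).**

*(a) At every matched law and for all fits, $\mathbb E\hat J\le\eta\Lambda$. The limit $\hat\ell$ has asymptotic coverage at least $1-\alpha$, uniformly over all fits and all matched laws with $\eta\ge c$. The limit*
$$\hat\Lambda-\frac{9}{c^3\hat\eta}\sqrt{\frac{\log(1/\alpha)}{2n}},$$
*taken as 0 if $\hat\eta=0$, has coverage at least $1-\alpha$ for every $n$ and every matched law.*

*(b) Fix a plain law with $\pi_0\ge c$, and let $\delta=\mathbb I(\pi_1<\pi_0)$. Suppose $\|\hat\delta-\delta\|=o_p(1)$ and*
$$\|\hat b-\pi_0\|^2+\mathbb E\{(\delta-\hat\delta)(1-\pi_1/\pi_0)\}=o_p(n^{-1/2}).$$
*Then $\sqrt n(\hat\Lambda-\Lambda)\xrightarrow{d}\mathcal N(0,\sigma_*^2)$ and $\hat\sigma\xrightarrow{p}\sigma_*$, where $\sigma_*^2=\eta^{-2}\operatorname{Var}\{J(\pi_0,\delta)-\Lambda A\}$.*

*(c) Suppose also that $Z$ is atomless, $\eta>c$ and $\sigma_*>0$, and that almost surely $\pi_1\in[c,1-c]$, $\pi_0\in[1/2,1-c]$ and $\pi_1\ne\pi_0$. Let $\ell_n$ be any lower limits with asymptotic coverage at least $1-\alpha$ uniformly over plain laws with $\eta\ge c$. Then, for every $x>0$,*
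$$\limsup_n\Pr(\ell_n>\Lambda-x/\sqrt n)\le\Phi(x/\sigma_*-z_{1-\alpha}).$$
*Under (b), $\hat\ell$ attains this bound whenever $\sigma_0\le\sigma_*$.*

Part (a) needs no monotonicity, no margin condition, no uniform overlap and no consistency of the fits.

*Remark 4.* When $\pi_0\ge1/2$, the products of centred indicators in $J$, which a first-order score would omit, contribute
$$\frac1{\eta^2}\mathbb E\left[\delta\left\{\frac{(1-\pi_0)^2}{\pi_0^2}+\frac{\pi_1(1-\pi_1)(1-\pi_0)}{2\pi_0^3}\right\}\right]$$
to $\sigma_*^2$. By (c), this cost cannot be avoided. With constant exposure rates of 12% in cases and 6% in controls, it raises the standard error by about 7%.

**Theorem 5 (Fewer matched controls do not suffice).** *Fix the sample size.*

*(a) In the unmatched design with $p$ known, let $\ell_n$ be a $1-\alpha$ lower limit for PN in every population satisfying Assumptions 1–5 with $\Gamma=1$. Then $\Pr(\ell_n>0)\le\alpha$ whenever $Z$ is atomless.*

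*(b) With $M=1$, let $\ell_n$ be a $1-\alpha$ lower limit for $\Lambda$ at every plain law. Then, at every plain law with atomless $Z$,*
$$\Pr(\ell_n>\Lambda_1)\le\alpha,\qquad\Lambda_1=\eta^{-1}\mathbb E(\pi_0-\pi_1)_+.$$

We have $\Lambda_1<\Lambda$ whenever $\pi_1<\pi_0<1$ with positive probability. The ceiling $\Lambda_1$ is exact, because the score $\delta(Z)(\zeta_1-\xi)$ has mean at most $\eta\Lambda_1$, with equality for the optimal rule. Part (a) is a case–control form of the hardness of conditional independence testing (Shah and Peters, 2020).

## 5 Discussion

Case–control data confine PN to an explicit interval, whose endpoints occur at the extreme admissible values of the prevalence and the hidden bias. A product-rate condition suffices to cover this interval. Estimating its endpoints at the root-$n$ rate requires more, and Theorem 3 says how much. Two matched controls make a valid lower limit available with no rate condition.

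These results have limits. Theorem 3 concerns procedures that know only the accuracy of their fits, and further structure may permit faster rates. Section 4 requires exact matching on all confounders, and it needs a bound on the unexposed risk to pass from $\Lambda$ to PN. We have not determined the optimal variance when $M>2$ or $\pi_0<1/2$, and we report no simulations or data analysis.

## Supplementary Material

Throughout, $K$ denotes a constant that may change between occurrences.

### S1 Proofs of Theorem 1 and its corollaries

**Necessity.** Fix $p$, suppress $t$ in subscripts, and divide all population densities by $p$. By Assumption 5, the density of $(Y,X,Z)$ is then $f_{1x}$ for cases and $f_{0x}/t$ for noncases. Hence $v_0=tf_{10}/(f_{00}+tf_{10})$, and Assumption 2 says exactly that $u:=1-v_1$ lies in $[u_\Gamma,u_{1/\Gamma}]$.

The exposed have density $N=f_{11}+f_{01}/t$. Let $d(z)$ be the density of exposed individuals with $(Y_0,Y_1)=(0,1)$, so that $\mathrm{PN}=\eta^{-1}\int d$. Among the exposed, the types $(0,1),(1,1),(0,0),(1,0)$ have densities
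$$d,\qquad f_{11}-d,\qquad Nu-d,\qquad d-(Nu-f_{01}/t).\tag{S1}$$
Direct calculation gives $Nu_\gamma-f_{01}/t=\tau_\gamma\le f_{11}$. Nonnegativity in (S1) therefore implies
$$(\tau_\Gamma)_+\le d\le\min(f_{11},Nu_{1/\Gamma}),\tag{S2}$$
and this range is never empty. Monotonicity makes the last entry of (S1) zero, which gives
$$(\tau_\Gamma)_+\le d\le\tau_{1/\Gamma}.\tag{S3}$$
This range is nonempty exactly when $\tau_{1/\Gamma}\ge0$, which is the condition in (a).

**Attainment.** Where $N>0$, choose $u=\max(u_\Gamma,d/N)$ for a measurable $d$ satisfying (S2). For a $d$ satisfying (S3), choose instead $u=(d+f_{01}/t)/N$. In either case $u\in[u_\Gamma,u_{1/\Gamma}]$ and all entries of (S1) are nonnegative. In the second case the last entry is zero. This defines the law among the exposed.

Among the unexposed, let $Y_0=1$ with probability $v_0$. Give $Y_1$ the same conditional law given $(Y_0,Z)$ as among the exposed, and set $Y_1=Y_0$ where that law is undefined. Select individuals with probability proportional to $\mathbb Q(Y=y)/\mathbb P(Y=y)$.

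This population generates the data and satisfies the assumptions, including monotonicity in the second case. If $\Gamma=1$, then $v_1=v_0$, so it also satisfies $(Y_0,Y_1)\perp X\mid Z$.

Convex combinations of the extreme choices of $d$ fill the interval for fixed $t$. Its endpoints are nonincreasing in $t$. They are continuous by dominated convergence, since the integrands are bounded by $f_{11}$. The union over $t\in[\underline t,\overline t]$ is therefore the stated interval. ∎

**Corollary 1.1.** By (S1), $p-\mathbb P(Y_0=1)=p\int\{d-(d-\tau_{t,1})\}=p\int\tau_{t,1}$. Under monotonicity $\tau_{t,1}\ge0$, so $L(t,1)=\theta_E$. The displayed formula follows from $a-(a-b)_+=\min(a,b)$. ∎

**Corollary 1.2.** As $t\downarrow0$, we have $u_{t,1}\uparrow1$, so $L(t,1)\uparrow\Lambda$ and $U(t,1)\uparrow1$. Equation (2.1) follows from $\tau_{t,1}=u_{t,1}\tau_{0,1}$. For the last claim, divide (2.1) by $t$ and use monotone convergence. ∎

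### S2 Proof of Theorem 2

Since $f_B=kf_C$ and $f_T=\omega f_C$,
$$\mathbb E\hat H-\eta\Psi=-\operatorname{Reg}(\hat\delta)+\int\hat\delta(\hat k-k)(\hat\omega-\omega)f_C.\tag{S4}$$
Because $f_C\le Kf$, the last term has absolute value at most $K\|\hat k-k\|\|\hat\omega-\omega\|$.

**Lemma S1.** *Let $G$ be a uniformly bounded score chosen independently of the sample. Put*
$$\psi=\mathbb EG/\eta,\qquad D_G=\eta^{-1}\{G-\psi A-\mathbb E(G-\psi A\mid Y)\},\qquad s^2=\mathbb ED_G^2.$$
*Compute $\hat\psi$ and $\hat\sigma$ from $G$ by Steps 2 and 3. Along any sequence of laws with $\eta\ge c$, we have $\sqrt n(\hat\psi-\psi)=\sqrt n\,\mathbb Q_nD_G+o_p(1)$ and $\hat\sigma-s=o_p(1)$. For any $R_n=o_p(1)$,*
$$\limsup_n\Pr\{\sqrt n(\hat\psi-\psi)+R_n>z_{1-\alpha}\max(\hat\sigma,\sigma_0)\}\le\alpha.$$
*The same holds for matched sets, with no conditioning on $Y$.*

*Proof.* Condition on $G$. When $\hat\eta>0$, we have exactly $\hat\psi-\psi=(\eta/\hat\eta)\mathbb Q_nD_G$. By Chebyshev's inequality, all the sample moments involved are within $O_p(n^{-1/2})$ of their expectations, uniformly. This proves the first two claims.

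Write $z=z_{1-\alpha}$, fix $0<\epsilon<z\sigma_0/2$, and consider the event $\sqrt n\,\mathbb Q_nD_G>z\max(s,\sigma_0)-\epsilon$. If $s\ge\epsilon$, the Berry–Esseen theorem bounds its probability by $1-\Phi(z-\epsilon/\sigma_0)+o(1)$, uniformly. If $s<\epsilon$, Chebyshev's inequality bounds it by $4\epsilon^2/(z\sigma_0)^2$. Let $n\to\infty$ and then $\epsilon\downarrow0$. ∎

**Part (a).** Take $G=\hat H$. By (S4), $\psi=\Psi-\operatorname{Reg}(\hat\delta)/\eta+o_p(n^{-1/2})$. The regret is nonnegative, so both claims follow from Lemma S1. For $\Psi=L$, all constants are uniform over bounded $t$.

**Part (b).** By (S4), $\mathbb EH=\eta\Psi$ and $\mathbb E(\hat H-H)=o_p(n^{-1/2})$. Boundedness and consistency give $\|\hat H-H\|=o_p(1)$. The conditional Chebyshev and Markov inequalities then give
$$\mathbb Q_n(\hat H-H)=o_p(n^{-1/2}),\qquad \mathbb Q_n(\hat H-H)^2=o_p(1).$$
Under cross-fitting, these bounds hold fold by fold. We may thus replace $\hat H$ by $H$, and apply Lemma S1 and the central limit theorem.

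For efficiency, consider $d\mathbb Q_\epsilon=(1+\epsilon s)\,d\mathbb Q$, with $s$ bounded and $\mathbb E(s\mid Y)=0$. Along this path $k$ and $\omega$ change uniformly by $O(\epsilon)$, and $|g_\epsilon-g|\le K|\epsilon|f$. If there are no ties, the regret of $\delta$ under $\mathbb Q_\epsilon$ is at most
$$K|\epsilon|\,\mathbb Q(|\Delta|\le K|\epsilon|)=o(\epsilon).$$
Applying (S4) under $\mathbb Q_\epsilon$ gives $\eta_\epsilon\Psi_\epsilon=\mathbb E_\epsilon H+o(\epsilon)$. Hence $\Psi_\epsilon$ has derivative $\mathbb E(Ds)$ at zero. Since $D$ is itself a score of this form, it is the efficient influence function.

**Part (c).** We use the comparison argument of Audibert and Tsybakov (2007). For any function $\Delta'$, the rules $\mathbb I(\Delta'>0)$ and $\mathbb I(\Delta>0)$ can differ only where $|\Delta|\le|\Delta'-\Delta|$. Splitting at $|\Delta|=u$ gives
$$\operatorname{Reg}\{\mathbb I(\Delta'>0)\}\le\inf_{u>0}\Big\{\frac{u^{1+\kappa}}c+\frac{\|\Delta'-\Delta\|^2}u\Big\}\le K\|\Delta'-\Delta\|^{\beta},\qquad\beta=\frac{2(1+\kappa)}{2+\kappa}.\tag{S5}$$
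With $\Delta'=\hat\Delta-\lambda_n$, the regret is $O_p(\lambda_n^\beta)=o_p(n^{-1/2})$. Finally,
$$\mathbb Q(\hat\delta\ne\delta)\le\mathbb Q(0<\Delta\le2\lambda_n)+\|\hat\Delta-\Delta\|^2/\lambda_n^2=o_p(1).\qquad∎$$

### S3 Proof of Theorem 3

**Upper bound.** For a bounded score $G$, project $\mathbb Q_nG/\hat\eta$ onto $[0,1]$. The error is at most $\mathbb I(\hat\eta<\eta/2)+2|\mathbb Q_n(G-\Psi A)|/\eta$. Its expectation is at most $K(n^{-1/2}+|\mathbb EG-\eta\Psi|)$.

For $G=\hat H$ with $\hat\delta=\mathbb I(\hat\Delta>0)$, equations (S4) and (S5) bound the bias by $K(e_1e_2+e_3^\beta)$. For $G=\min(\hat\Delta_+,1/c)$, the bias is at most $e_3$, since $\Delta\le1/c$. Use the score with the smaller bound.

**A baseline law.** A *table* is a value $w$ of $(f_A,f_T,f_B,f_C)$. It is an invertible linear image of the four $f_{yx}$, and we call it positive if all four are positive. We regard $g$ and $f$ as functions of the table, and note that $f$ is linear.

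The equation $g=0$ reads $f_{11}f_{00}=\gamma f_{10}f_{01}$ for $L$, and $\gamma t^2f_{11}f_{10}=f_{01}f_{00}$ for $1-U$. Choose a positive solution $w^0=(A_0,T_0,B_0,C_0)$, scaled so that its case and control totals are below $1/2$. Choose a positive table $w^1$ with $g(w^1)\ne0$ such that both totals of $2w^0+w^1$ equal one.

Choose a small constant $a>0$, and then a much smaller constant $b>0$. Put $u=be_3^{2/(2+\kappa)}$ and $m=u^\kappa/2$. The baseline has table $w^1$ on $(1,2]$ and table $(A_0+r(z),T_0,B_0,C_0)$ on $[-1,1]$, where
$$r(z)=\begin{cases}u\operatorname{sign}(z),&|z|\le m,\\ a\operatorname{sign}(z),&m<|z|\le1.\end{cases}$$
As $r$ is odd, both samples have total mass one. On $[-1,1]$ we have $g=r$. Take the fits to be the baseline's nuisance functions.

**Three alternatives.** To define a random sign function $\varsigma$ on an interval, divide it into $N$ equal cells. Give the two halves of each cell opposite signs, with independent fair orientations across cells. Each perturbation below integrates to zero, so it preserves $\eta$ and both total masses.

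*(i)* Replace $a$ by $a+bn^{-1/2}$ on $1/2<|z|\le1$. Then $\eta\Psi$ rises by $bn^{-1/2}/2$. The functions $k,\omega$ are unchanged, and $\Delta$ changes by at most $Kbn^{-1/2}\le e_3$.

*(ii)* Choose $e_j'\in[0,e_j]$ with $e_1'e_2'=\min(e_1e_2,e_3)$. On $(1/2,1]$ the baseline has a constant table $w$, with $\Delta=a/f(w)$. Add $\varsigma v$ there, where $v=(x,be_2'T_0,be_1'B_0,0)$ and $x$ solves
$$x-A_0b(e_1'+e_2')=\Delta f(v).$$
For small $a$, this linear equation has a solution with $|x|\le Kb$. Using $A_0=T_0B_0/C_0$, we obtain
$$g(w+\varsigma v)=\Delta f(w+\varsigma v)-A_0b^2e_1'e_2'.$$
Thus $g$ stays above $a/2$, and $\eta\Psi$ falls by $A_0b^2e_1'e_2'/2$. The changes in $k,\omega,\Delta$ are at most $Kbe_1$, $Kbe_2$ and $Kb^2e_3$, respectively.

*(iii)* On $(0,m]$, add $\varsigma\cdot(2u,0,0,0)$. Then $g$ equals $3u$ on half of this interval and $-u$ on the other half. So $\eta\Psi$ rises by $um/2\asymp e_3^\beta$. The functions $k,\omega$ are unchanged, and the squared $L_2$ change in $\Delta$ is at most $Ku^{2+\kappa}\le e_3^2$.

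Under all these laws, the four densities are bounded above and away from zero. We have $|\Delta|\ge u/K$ almost everywhere on $[-m,m]$, a set of probability at most $Ku^\kappa$, and $|\Delta|\ge1/K$ elsewhere. Hence all these laws have no ties and belong to $\mathcal M(e)$ for small $b$ and $c$.

**Testing.** In (i), the chi-squared divergence per observation is at most $Kb^2/n$. For small $b$, the two sample laws are therefore within total variation distance $1/2$.

In (ii) and (iii), average the sample law over $\varsigma$. The cell memberships of the observations have the baseline law for every $\varsigma$. If no perturbed cell contains two observations, each orientation affects at most one observation and enters its density affinely. Averaging then recovers the baseline conditional law. The total variation distance is thus at most $Kn^2/N$, which is below $1/2$ for large $N$.

In each case the shift in $\Psi$ does not depend on $\varsigma$. Le Cam's two-point inequality bounds the maximal risk below by one quarter of that shift. The largest of the three shifts has the stated order. ∎

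### S4 Proof of Theorem 4

**Parts (a) and (b).** Put $e=(1-2b)_+/(4b^3)$. The three indicators are independent given $(Z,W)$, so $\mathbb E(J\mid Z,W)=\delta j$, where
$$\begin{aligned}j&=\frac{(\pi_0-\pi_1)(2b-\pi_0)}{b^2}-e\pi_1(\pi_0-b)^2\\&=1-\frac{\pi_1}{\pi_0}-(\pi_0-b)^2\Big\{\frac{\pi_0-\pi_1}{\pi_0b^2}+e\pi_1\Big\}.\end{aligned}\tag{S6}$$
If $\pi_1\le\pi_0$, the second line gives $j\le1-\pi_1/\pi_0$. If $\pi_1>\pi_0$ and $\pi_0\le2b$, the first line gives $j\le0$. If $\pi_1>\pi_0>2b$, use
$$\pi_1-\pi_0\le\pi_1(1-\pi_0)\le\pi_1(1-2b),\qquad\pi_0-2b\le\frac{(\pi_0-b)^2}{4b}.$$
The last inequality is equivalent to $(\pi_0-3b)^2\ge0$. Multiplying these bounds again gives $j\le0$. Hence $\delta j\le(1-\pi_1/\pi_0)_+$ in every case, and $\mathbb E\hat J\le\eta\Lambda$.

Lemma S1 now gives uniform asymptotic coverage. Since $|\hat J|\le4/c^3$ and $\Lambda\in[0,1]$, the variable $\hat J-\Lambda A$ has range at most $9/c^3$. Its mean is nonpositive, so Hoeffding's inequality gives the finite-sample limit.

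Under the conditions of (b), equation (S6) gives $\mathbb E\hat J-\eta\Lambda=o_p(n^{-1/2})$. Also $\|\hat J-J(\pi_0,\delta)\|=o_p(1)$, because $J$ is bounded and Lipschitz in $b\in[c,1]$. The argument for Theorem 2(b) completes the proof. ∎

For part (c) we need a lemma based on the sample–resample device used by Barber (2020).

**Lemma S2.** *Fix $n$, $M$ and $c'\ge0$. Suppose $\ell_n$ has noncoverage at most $\alpha'$ at all plain laws with $\eta>c'$. Then the same is true at all matched laws with $\eta>c'$ and atomless $Z$.*

*Proof.* Draw $N$ independent copies of $(Z,W)$, and use their empirical distribution as the law of $(Z,W)$, keeping $\pi_0$ and $\pi_1$. The $Z$ values are almost surely distinct, so this law is plain. Its parameters satisfy $(\eta_N,\Lambda_N)\to(\eta,\Lambda)$ almost surely.

Averaged over the $N$ draws, a sample of $n$ sets has the original law, conditionally on no index being repeated. A repeat has probability at most $n^2/N$. Therefore
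$$\Pr(\ell_n>\Lambda+\epsilon)\le\alpha'+n^2/N+\Pr(\eta_N\le c'\text{ or }\Lambda_N>\Lambda+\epsilon).$$
Let $N\to\infty$ and then $\epsilon\downarrow0$. ∎

**Part (c).** We construct a least favourable path of matched laws. Put
$$D=\{J(\pi_0,\delta)-\Lambda A\}/\eta,\qquad\bar D=\mathbb E(D\mid Z),\qquad d=\pi_1-\pi_0.$$
For $0<\rho<c$, let $D_\rho=\bar D+\mathbb I(|d|\ge2\rho)(D-\bar D)$. Then $\mathbb E(DD_\rho)=\mathbb ED_\rho^2=:\sigma_\rho^2$, and $\sigma_\rho\to\sigma_*$ as $\rho\downarrow0$.

Define
$$s=\frac{\xi-\pi_1}{\pi_1(1-\pi_1)},\qquad s_i=\frac{\zeta_i-\pi_0}{\pi_0(1-\pi_0)}\quad(i=1,2).$$
Changing $(\pi_1,\pi_0)$ to $(\pi_1+x_1,\pi_0+x_0)$ multiplies the conditional likelihood by
$$(1+x_1s)(1+x_0s_1)(1+x_0s_2).\tag{S7}$$
Since $\pi_0\ge1/2$, the third term of $J$ vanishes. Thus $D$ contains no triple product, and its coefficient of $\zeta_1\zeta_2$ is nonpositive. It follows that
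$$-(D-\bar D)=a_1s+a_2(s_1+s_2)+a_3s(s_1+s_2)+a_4s_1s_2,$$
where the $a_i$ are bounded functions of $Z$ and $a_4\ge0$.

For small $\epsilon>0$, multiply the density of $Z$ by $1-\epsilon\bar D$. Where $|d|<2\rho$, keep $(\pi_1,\pi_0)$. Elsewhere put $w=a_4/d^2\ge0$, and let $W$ select the pair $(\pi_1,\pi_1)$ with probability $\epsilon w$. With the remaining probability, let it select equally between the two pairs
$$\big(\pi_1+\epsilon a_1\pm\rho,\ \ \pi_0+\epsilon(a_2-wd)\pm\epsilon a_3/\rho\big),$$
where the two signs agree. These are valid probabilities for small $\epsilon$. Averaging (S7) shows that the likelihood ratio of one observed set is
$$1-\epsilon D_\rho+O(\epsilon^2),\tag{S8}$$
with a uniform remainder for fixed $\rho$.

We next compute $\Lambda_\epsilon$, keeping the score $J(\pi_0,\delta)$ fixed. At the pair $(\pi_1,\pi_1)$, both its conditional mean and the integrand defining $\Lambda$ are zero. At the other two pairs, the ordering of the coordinates is unchanged and the second coordinate is $\pi_0+O(\epsilon)$. By (S6), the mean and the integrand differ there by $O(\epsilon^2)$. Where $|d|<2\rho$, they agree. Hence $\mathbb E_\epsilon J=\eta_\epsilon\Lambda_\epsilon+O(\epsilon^2)$, and (S8) gives
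$$\Lambda_\epsilon-\Lambda=(\eta/\eta_\epsilon)\,\mathbb E_\epsilon D+O(\epsilon^2)=-\epsilon\sigma_\rho^2+O(\epsilon^2).$$

Take $x'>x$ and $\epsilon=x'/(\sigma_\rho^2\sqrt n)$. For large $n$, we have $\Lambda_\epsilon<\Lambda-x/\sqrt n$ and $\eta_\epsilon>c$. By Lemma S2, the event $\{\ell_n>\Lambda-x/\sqrt n\}$ has probability at most $\alpha+o(1)$ under the perturbed law.

Put $\mu=x'/\sigma_\rho$. By (S8), the sample log likelihood ratio converges to $\mathcal N(-\mu^2/2,\mu^2)$ under the original law and to $\mathcal N(\mu^2/2,\mu^2)$ under the perturbed law. The Neyman–Pearson lemma therefore bounds the limiting probability of the event under the original law by $\Phi(\mu-z_{1-\alpha})$, as in van der Vaart (1998, Chapter 15). Let $x'\downarrow x$ and $\rho\downarrow0$. Attainment by $\hat\ell$ follows from (b). ∎

### S5 Proof of Theorem 5

**Part (a).** Draw $N$ cases and $N$ controls from the given law. Their covariate values $Z_j$ are almost surely distinct. Define a new law as follows. Each outcome group samples an index $j$ uniformly from its own $N$ draws with probability $1-\epsilon$, and from the other group's draws otherwise. It reports $Z_j$, together with $X_j$ flipped with probability $\epsilon$.

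All four densities are positive on the support, and $X\perp Y\mid Z$. By Theorem 1(a), this law arises from a population with prevalence $p$ that satisfies Assumptions 1–5 with $\Gamma=1$ and has $\mathrm{PN}=0$. Under it, $\Pr(\ell_n>0)\le\alpha$.

Averaged over the initial draws, the sample law is within total variation distance $2n\epsilon+n^2/N$ of the original. Let $N\to\infty$ and $\epsilon\downarrow0$.

**Part (b).** Where $\pi_1\ge\pi_0$, change nothing. Elsewhere let $W$ select the pairs $(\pi_0,\pi_0)$, $(0,1)$ and $(\epsilon,\epsilon)$, with respective probabilities
$$\frac{\pi_1}{\pi_0},\qquad\pi_0-\pi_1,\qquad(1-\pi_0)\Big(1-\frac{\pi_1}{\pi_0}\Big).$$
These sum to one. At $\epsilon=0$, the conditional means of $\xi$, $\zeta_1$ and $\xi\zeta_1$ given $Z$ are $\pi_1$, $\pi_0$ and $\pi_1\pi_0$. The observed law is then the original one. For $\epsilon>0$, the sample laws are within total variation distance $2n\epsilon$.

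Only the pair $(0,1)$ contributes to the target, so
$$\Lambda_\epsilon=\mathbb E(\pi_0-\pi_1)_+/\eta_\epsilon\ \downarrow\ \Lambda_1\qquad(\epsilon\downarrow0).$$
Lemma S2 now gives $\Pr(\ell_n>\Lambda_\epsilon)\le\alpha+2n\epsilon$ under the original law. Let $\epsilon\downarrow0$. ∎
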